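# A SHORT CONVERGENCE PROOF FOR KIWIEL'S METHOD OF RANDOMIZED SEARCH DIRECTIONS

Claude

*Autonomous unpublished manuscript*

## PREFACE

Kiwiel's randomized descent method minimizes a continuously differentiable function of finite maxima of continuously differentiable functions, searching along at most two directions per iteration. His main theorem says that, with probability 1, all accumulation points of the method are inf-stationary. This paper gives a short, self-contained proof under the original assumptions. The proof consists of one telescoping sum of expectations and passage to the limit in two inequalities. It also covers the version of the method with curvilinear searches and vanishing perturbations.

## 1. Introduction

Consider the problem of minimizing over $R^N$ the function

$$f(x)=g\Big(x,\max_{j\in J_1}h_{j1}(x),\ldots,\max_{j\in J_M}h_{jM}(x)\Big). \tag{1.1}$$

Here $g$ and all $h_{ji}$ are of class $C^1$, and each $J_i$, $i\in I=\{1,\ldots,M\}$, is finite and nonempty. Nothing else is assumed. In particular, $g$ need not be monotone and $f$ need not be bounded below. A point $\bar x$ is called *inf-stationary* if

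$$f'(\bar x;d):=\lim_{t\downarrow0}\,[f(\bar x+td)-f(\bar x)]/t\ \ge\ 0\quad\text{for all } d\in R^N.$$

The methods of Demyanov et al. (1983) and Kiwiel (1986) seek such points by searching along many directions at each iteration. Kiwiel (1984, Theorem 3.3) showed that one descent direction and one randomly selected direction are enough: with probability 1 (w.p.1), every accumulation point is inf-stationary.

His proof, the only one known to us, has four stages.

1. A lemma quoted from his work on the deterministic method gives uniform estimates for the search directions near a nonstationary point.
2. A Taylor expansion, uniform over a sequence of directions, is taken from Demyanov et al. (1983).
3. Nested tolerances and a quadratic inequality give a lower bound on the stepsizes.
4. A good direction is argued to be drawn infinitely often along the convergent subsequence.

The last stage needs more care than it receives there, because the subsequence and its limit depend on the whole trajectory, including future draws.

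For other algorithms this dependence has been handled in two ways. Riis et al. (2018) cover the nonstationary points by countably many balls, and in a similar spirit Greenstein and Hallak (2026) combine a countable dense set of directions with a Borel–Cantelli argument. Pang et al. (2017) instead apply supermartingale convergence to a randomized difference-of-convex method, and so control all candidate subproblems at once, whether drawn or not; see also Le Thi et al. (2026). The analysis of Pang et al. is the closest to ours. It concerns an objective that is bounded below and models that majorize it, so that no line search is needed. Neither property is available here.

Our proof replaces stage 4 by a telescoping sum and needs none of the estimates of stages 1–3. The sum shows that, along any convergent subsequence, even the most favorable draw would gain almost nothing. It then suffices to take limits in the line search test and in the inequality that defines a search direction.

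The idea of controlling undrawn candidates through a conditional expectation comes from Pang et al. (2017), who also pass to the limit in their subproblems. Extracting information from rejected stepsizes is a standard device for rules of the Armijo (1966) type. What we add is the choice of quantity to sum, namely the best available decrease of $\arctan f$, and the observation that these devices then give the whole theorem without any uniform descent estimate.

Section 2 describes the method and derives the elementary formulas we need. The theorem is proved in Section 3. Section 4 treats curvilinear searches, and Section 5 concludes. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, and $|B|$ for the number of elements of a finite set $B$.

## 2. Derivation of the method

The method and, with small changes, the notation are those of Kiwiel (1984). Let $h_i=\max_{j\in J_i}h_{ji}$, $h=(h_1,\ldots,h_M)$, and

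$$b(x)=\nabla_xg(x,h(x)),\qquad a_i(x)=\frac{\partial g}{\partial y_i}(x,h(x)),$$

where the derivatives are the partial derivatives of $g(x,y)$. Put $a_i^+=\max\{a_i,0\}$ and $a_i^-=\min\{a_i,0\}$. All these functions are continuous. For $0\le\delta\le\infty$ define

$$J_i(x,\delta)=\{j\in J_i: h_{ji}(x)\ge h_i(x)-\delta\},$$

$$B(x,\delta)=\Big\{\sum_{i\in I}a_i^-(x)\nabla h_{j_ii}(x):\ j_i\in J_i(x,\delta)\text{ for } i\in I\Big\}, \tag{2.1}$$

$$\hat f(d;x,w,\delta)=\langle b(x)+w,d\rangle+\sum_{i\in I}a_i^+(x)\max_{j\in J_i(x,\delta)}\big[h_{ji}(x)-h_i(x)+\langle\nabla h_{ji}(x),d\rangle\big]. \tag{2.2}$$

We abbreviate $J_i(x)=J_i(x,0)$ and $B(x)=B(x,0)$. Note that $|B(x,\delta)|\le n:=\prod_i|J_i|$.

Near $x$, only indices in $J_i(x)$ can attain the maximum defining $h_i$. Hence the chain rule gives

$$f'(x;d)=\langle b(x),d\rangle+\sum_{i\in I}a_i(x)\max_{j\in J_i(x)}\langle\nabla h_{ji}(x),d\rangle=\min_{w\in B(x)}\hat f(d;x,w,0), \tag{2.3}$$

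where the second equality holds because a negative factor turns a maximum into a minimum. Likewise, for $d$ near $0$, only indices in $J_i(x)$ can attain the maxima in (2.2). So for fixed $x,w,e\in R^N$ and $0\le\delta\le\infty$,

$$\hat f(se;x,w,\delta)=s\hat f(e;x,w,0)\quad\text{for all small } s>0. \tag{2.4}$$

From now on $\delta>0$ is fixed. The search direction $d(x,w)$ is the solution of the strongly convex problem

$$\text{minimize}\quad \hat f(d;x,w,\delta)+\tfrac12|d|^2\quad\text{over } d\in R^N, \tag{2.5}$$

which can be written as a quadratic program. For $w\in B(x,\delta)$ and $d=d(x,w)$ we have

$$-c(x)|d|\le\hat f(d;x,w,\delta)\le-\tfrac12|d|^2,\qquad\text{hence}\quad |d|\le2c(x), \tag{2.6}$$

where $c(x)=|b(x)|+\sum_i|a_i(x)|\max_{j\in J_i}|\nabla h_{ji}(x)|$ is continuous. For the first inequality, keep one index from $J_i(x)$ in each maximum in (2.2). For the second, compare $d$ with $0$ in (2.5).

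**Algorithm 2.1** (Kiwiel (1984)).

*Step 0 (Initialization).* Take $x^1\in R^N$, $\delta>0$, $m>0$ and $k=1$.

*Step 1 (Descent direction finding).* Compute $d(x^k,w)$ for all $w\in B(x^k)$.

*Step 2 (Stopping criterion).* Stop if all these directions vanish. Otherwise choose $v^k\in B(x^k)$ with $d(x^k,v^k)\ne0$.

*Step 3 (Additional direction finding).* Let $B^k$ consist of $v^k$ and one element drawn uniformly from $B(x^k,\delta)\setminus\{v^k\}$. If there is nothing to draw, let $B^k=\{v^k\}$. Put
$$u^k=-\max_{w\in B^k}|d(x^k,w)|^2.$$

*Step 4 (Stepsize selection).* Accept the first $t$ in the sequence $1,\frac12,\frac14,\ldots$ for which
$$\min_{w\in B^k}f(x^k+td(x^k,w))\le f(x^k)+mt^2u^k, \tag{2.7}$$
and let $x^{k+1}$ be a trial point attaining this minimum.

*Step 5.* Return to Step 1 with $k+1$ in place of $k$.

For $d=d(x^k,v^k)$, relations (2.3) and (2.6) give
$$f'(x^k;d)\le\hat f(d;x^k,v^k,0)\le\hat f(d;x^k,v^k,\delta)<0.$$
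Thus (2.7) holds for all small $t$. Whatever is drawn, Step 4 is therefore finite and $f(x^{k+1})<f(x^k)$.

If instead the algorithm stops, then (2.5) has optimal value $0$ for every $w\in B(x^k)$, and $x^k$ is inf-stationary by (2.4) and (2.3).

The choice of $v^k$ and the breaking of ties may follow any rule based on the past. The draw in Step 3 is uniform conditionally on the past. For a given $x^1$ there are only finitely many histories up to any iteration, so no question of measurability arises.

## 3. Convergence

Consider iteration $k$ just before the draw. Call a set *admissible* if it is a possible outcome for $B^k$. Each admissible set has probability at least $1/n$, and each $w\in B(x^k,\delta)$ belongs to an admissible set.

Each admissible set would lead, through Step 4, to some value of $f(x^{k+1})$. Let $f_k^*$ be the smallest of these values, and put

$$\gamma_k=\arctan f(x^k)-\arctan f_k^*\ \ge 0.$$

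If the algorithm stops, put $\gamma_k=0$ and $x^{k+1}=x^k$ from then on.

**Lemma 3.1.** *We have $\gamma_k\to0$ w.p.1.*

*Proof.* No draw increases $f$, and, given the past, the value $f_k^*$ is obtained with probability at least $1/n$. Hence
$$E\gamma_k\le n\,E\big[\arctan f(x^k)-\arctan f(x^{k+1})\big].$$
Summing over $k$ gives $E\sum_k\gamma_k\le n\pi$, so $\sum_k\gamma_k<\infty$ w.p.1. ∎

We can now prove the main theorem of Kiwiel (1984).

**Theorem 3.2.** *Let $f$ be as in (1.1). W.p.1, if Algorithm 2.1 generates an infinite sequence $\{x^k\}$, then all its accumulation points are inf-stationary for $f$.*

*Proof.* By Lemma 3.1 it suffices to consider one infinite trajectory with $\gamma_k\to0$. The rest of the argument is deterministic. Let $x^k\to\bar x$ along an infinite set $K$; below, $k$ ranges over $K$. Since $f(x^k)\to f(\bar x)$ and $\gamma_k\to0$, we also have $f_k^*\to f(\bar x)$. Thus

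$$f(x^k)-f_k^*\to0. \tag{3.1}$$

Fix $e\in R^N$. We must show that $f'(\bar x;e)\ge0$. By (2.3) there are indices $j_i\in J_i(\bar x)$ such that
$$f'(\bar x;e)=\hat f(e;\bar x,\bar w,0),\qquad\text{where}\quad \bar w=\sum_{i\in I}a_i^-(\bar x)\nabla h_{j_ii}(\bar x)\in B(\bar x).$$
Let $w^k$ be the same sum evaluated at $x^k$, so that $w^k\to\bar w$, and let $d^k=d(x^k,w^k)$.

As $\delta>0$, for large $k$ we have $J_i(\bar x)\subset J_i(x^k,\delta)$ for all $i$, and hence $w^k\in B(x^k,\delta)$. By (2.6), one constant $C$ bounds $|d(x^k,w)|$ for all $w\in B(x^k,\delta)$ and $k\in K$. Shrinking $K$, we may assume that $d^k\to\bar d$.

*(a) The line search gives $f'(\bar x;\bar d)\ge0$.* This is trivial if $\bar d=0$, so let $\bar d\ne0$. Fix $t\in\{1,\frac12,\frac14,\ldots\}$ and consider Step 4 applied to an admissible set containing $w^k$, whether or not that set is actually drawn. If a stepsize at least $t$ were accepted, (2.7) would give
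$$f(x^k)-f_k^*\ge mt^2|d^k|^2,$$
which (3.1) excludes for large $k$. So for large $k$ the stepsize $t$ is tried and rejected, and therefore

$$f(x^k+td^k)>f(x^k)-mC^2t^2. \tag{3.2}$$

Letting $k\to\infty$, we get $f(\bar x+t\bar d)-f(\bar x)\ge-mC^2t^2$. Now divide by $t$ and let $t\downarrow0$.

*(b) The subproblem gives $f'(\bar x;e)\ge0$.* Fix $s>0$. Since $d^k$ solves (2.5),

$$\hat f(d^k;x^k,w^k,\delta)\le\hat f(se;x^k,w^k,\delta)+\tfrac12s^2|e|^2. \tag{3.3}$$

We have $a_i^+\ge0$ and, for large $k$, $J_i(\bar x)\subset J_i(x^k,\delta)\subset J_i$. So (3.3) remains true if the maxima on the left are taken over $J_i(\bar x)$ and those on the right over $J_i$. These index sets do not depend on $k$, and continuity yields
$$\hat f(\bar d;\bar x,\bar w,0)\le\hat f(se;\bar x,\bar w,\infty)+\tfrac12s^2|e|^2.$$
By (2.3) and (a), the left side is at least $f'(\bar x;\bar d)\ge0$. By (2.4) and the choice of $\bar w$, the right side equals $sf'(\bar x;e)+\frac12s^2|e|^2$ for small $s$. Dividing by $s$ and letting $s\downarrow0$, we obtain $f'(\bar x;e)\ge0$. ∎

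## 4. Modifications

Step 1 solves $|B(x^k)|$ subproblems. To reduce this number to one, Kiwiel (1984, Section 4) perturbs the line search. We show that the same proof covers this variant. Let $r^k\in(0,0.1)$ be given numbers. With all perturbations of an iteration drawn in advance, his rule reads as follows.

*Step 4′ (Randomized stepsize selection).* Draw $\tilde d^k$ uniformly from $[-r^k,r^k]^N$ and $\tau_0^k,\tau_1^k,\ldots$ uniformly from $[-r^k,r^k]$, independently of each other and of the past. Carry out Step 4 with the trial points $x^k+td(x^k,w)+t^2\tilde d^k$ and the trial stepsizes
$$t=t_l^k:=2^{-l}\prod_{p=0}^{l}(1+\tau_p^k),\qquad l=0,1,\ldots$$

These stepsizes decrease to $0$, since $0<t_{l+1}^k\le0.55\,t_l^k$. As $f$ is locally Lipschitz, the term $t^2\tilde d^k$ changes its value by $O(t^2)$. Hence the search is again finite and decreases $f$ for every admissible set.

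We now take the rules for choosing $v^k$ and breaking ties to be measurable. All quantities below are then measurable. Indeed, the sets $J_i(x,\delta)$ are constant on each of finitely many Borel sets, and for fixed index sets the unique, locally bounded solution of (2.5) is continuous in $(x,w)$.

The next result contains Theorem 4.2 of Kiwiel (1984).

**Theorem 4.1.** *Let $f$ be as in (1.1), and let Algorithm 2.1 use Step 4′ with $r^k\to0$, starting from a fixed or random $x^1$. Then the conclusion of Theorem 3.2 holds. If $x^1$ has a probability density, then also $|B(x^k)|=1$ for all $k$ w.p.1.*

*Proof.* By independence, we may regard the perturbations of iteration $k$ as drawn just before Step 3 and count them as part of the past. With $f_k^*$ defined through Step 4′, Lemma 3.1 and its proof are unchanged.

The proof of Theorem 3.2 uses the line search only in part (a). There, replace the fixed stepsize $t=2^{-l}$ by $t_l^k$, and note that $t_l^k\to2^{-l}$ and $\tilde d^k\to0$ as $k\to\infty$. As before, (3.1) forces the rejection of $t_l^k$ for large $k$, so that
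$$f\big(x^k+t_l^kd^k+(t_l^k)^2\tilde d^k\big)>f(x^k)-mC^2(t_l^k)^2.$$
This has the same limit as (3.2), which proves the first assertion.

For the second we use, as Kiwiel does, differentiability almost everywhere. By Rademacher's theorem, a locally Lipschitz function on $R^N$ is differentiable outside a set of Lebesgue measure zero. Let $Z$ be a Borel null set outside which all $h_i$ are differentiable. If $x\notin Z$ and $j\in J_i(x)$, then $x$ minimizes $h_i-h_{ji}$, so $\nabla h_{ji}(x)=\nabla h_i(x)$. Thus $|B(x)|=1$ for $x\notin Z$.

Since $x^1$ has a density, $x^1\notin Z$ w.p.1. Conditionally on $x^k$ and the $\tau_p^k$, each of the countably many points
$$x^k+t_l^kd(x^k,w)+(t_l^k)^2\tilde d^k,\qquad l\ge0,\quad w\in B(x^k,\delta),$$
is uniformly distributed on a cube. W.p.1 none of them lies in $Z$, and Step 4′ selects $x^{k+1}$ among them. ∎

## 5. Conclusions

Kiwiel's convergence theorem follows from Lemma 3.1 by taking limits in (3.2) and (3.3). Neither $f$ nor the iterates need be bounded. The exceptional null set is fixed before any accumulation point is chosen, so the conclusion holds for all accumulation points simultaneously.

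The distribution in Step 3 enters only through the bound $1/n$ in Lemma 3.1. Theorem 3.2 therefore remains valid for any sampling rule, adaptive or not, that gives each admissible set a conditional probability of at least some fixed $p>0$.

## References

Armijo L. (1966). Minimization of functions having Lipschitz continuous first partial derivatives. Pacific J. Math. 16, 1–3.

Demyanov V.F., S. Gamidov and T.I. Sivelina (1983). An algorithm for minimizing a certain class of quasidifferentiable functions. WP-83-122, International Institute for Applied Systems Analysis, Laxenburg, Austria.

Greenstein D. and N. Hallak (2026). Achieving directional-stationarity from a single random direction step. arXiv:2605.22045.

Kiwiel K.C. (1984). Randomized search directions in descent methods for minimizing certain quasi-differentiable functions. CP-84-56, International Institute for Applied Systems Analysis, Laxenburg, Austria.

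Kiwiel K.C. (1986). A linearization method for minimizing certain quasidifferentiable functions. Math. Programming Study 29, 85–94.

Le Thi H.A., V.N. Huynh and T. Pham Dinh (2026). Finding directional stationary points of DC programs. arXiv:2605.15838.

Pang J.-S., M. Razaviyayn and A. Alvarado (2017). Computing B-stationary points of nonsmooth DC programs. Math. Oper. Res. 42, 95–118. arXiv:1511.01796.

Riis E.S., M.J. Ehrhardt, G.R.W. Quispel and C.-B. Schönlieb (2018). A geometric integration approach to nonsmooth, nonconvex optimisation. arXiv:1807.07554.
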